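# Fast Random Rotations Beyond the Square Root Barrier Using BCH Coset Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Ailon and Liberty showed that a constant number of randomized Walsh–Hadamard transforms flatten any vector in $\mathbf R^d$ with failure probability $O(e^{-k})$, provided that $k\le d^{1/2-\delta}$. We ask how small the failure probability of a fast random rotation can be. For their transform we find the exact threshold: $r$ rounds suffice if and only if $k=O(d^{(r-1)/(2r-1)})$. We then go far past the square root. For every fixed $\delta>0$ we give an explicit random orthogonal matrix, applicable in time $O(d\log d)$, that sends any given unit vector to within $d^{-100}$ of a uniformly random point of the sphere, except with probability $\exp(-d^{1-\delta})$. The main tool is a deterministic uncertainty principle. We exhibit a fast unitary matrix under which no vector stays $d^{1-\delta}$-sparse for more than a constant number of steps, even if an adversary changes its signs between steps.

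**Keywords** Random rotations · Large deviations · Uncertainty principles · Error correcting codes · Dimension reduction

## 1 Introduction

A uniformly random rotation sends each unit vector to a uniformly random point of the sphere. The dimension reduction of Johnson and Lindenstrauss [1] rests on this fact. Applying such a rotation takes quadratic time, and Ailon and Chazelle [2] replaced it by $HD$, a random sign change followed by a Walsh–Hadamard transform. Ailon and Liberty [3] iterated this map. They proved that for $k\le d^{1/2-\delta}$, a product of $O(1/\delta)$ independent copies brings the $\ell_4$ norm of a unit vector down to $O(d^{-1/4})$, with failure probability $O(e^{-k})$.

We take the failure probability itself as the object of study. *How rarely can a fast random rotation behave unlike a uniform one?*

Much has since been learned about randomized Hadamard transforms [4–9] and Kac's walk [10–12]. However, each of these distributions leaves some vector sparse, or annihilates it, with probability at least $e^{-O(\sqrt d)}$ (Table 1). Such a distribution may still embed a very large point set with probability $2/3$, because the failures at different points are correlated. One can also lower the failure probability by fixing a good restricted isometry matrix once and for all [5]. But no efficient way to find or certify such a matrix is known in the required range. Explicit constructions stop just above the square root [13].

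### 1.1 Our Results

We first determine the tail of the transform of [3] (Sect. 5). Both the exponent $1/2$ and the $\Theta(1/\delta)$ rounds turn out to be necessary.

Our main result (Sects. 6–8) is an explicit $O(d\log d)$-time rotation that imitates a uniform one on each vector, up to an event of probability $\exp(-d^{1-\delta})$. Every Lipschitz function of its output therefore obeys Lévy's inequality down to that probability. In particular, the Johnson–Lindenstrauss property as defined in [3] holds for $k\le d^{1-\delta}$, the range conjectured there. We know of no earlier efficiently samplable distribution with this property and running time for $k\ge d^{1/2+\delta}$. Our constants are very large, and the result is of theoretical interest.

**Table 1** Failure probability on the worst input. The lower bounds are verified in Sect. 5

| Transform | Time | Failure probability |
|---|---|---|
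| $T$ steps of Kac's walk | $O(T)$ | at least $e^{-O(T/d)}$ |
| $k$ random rows of $HD$ | $O(d\log d)$ | at least $e^{-O(\sqrt k)}$ |
| $r$ rounds of $HD$ | $O(rd\log d)$ | at least $e^{-O(r\sqrt d)}$ |
| This work | $O(d\log d)$ | at most $\exp(-d^{1-\delta})$ |

The difficulty is that a vector with $s$ nonzero coordinates meets only $s$ random signs. To reach probability $e^{-k}$, we must spread it over about $k$ coordinates without help from the signs.

The closest earlier work is on explicit embeddings of $\ell_2$ into $\ell_1$, by Indyk [14] and by Guruswami, Lee and Razborov [15]. From [15] we take the plan of combining spectral expansion with a sum–product estimate at the square root. Those papers show that part of a fixed vector is spread in some representation. We need almost all of the vector to be spread, while it is being changed by signs that we do not control.

Three further ideas are borrowed. Our local gate and its analysis adapt Bourgain's two-source extractor [16]. Repeated truncation of large coordinates appears in Lyubarskii and Vershynin [17]. The coupling in Sect. 8 is a block version of the proportional coupling of Pillai and Smith [10].

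## 2 Preliminaries

The dimension $d$ is a sufficiently large power of 2, and time counts real arithmetic operations. Implied constants may depend on parameters that are declared fixed. We write $\|W\|$ for the Euclidean operator norm. For a vector $v$, the expressions $v^2$ and $\sqrt v$ are coordinatewise. The symbol $\theta$ denotes a uniformly random unit vector in $\mathbf R^d$.

Let $H$ be the orthogonal Walsh–Hadamard matrix. Put $\Phi^{(r)}=HD_r\cdots HD_1$, where the $D_i$ are independent diagonal matrices of uniform signs. Let $Q_r(k)$ be the least $t$ such that $\Pr[\|\Phi^{(r)}x\|_4>t]\le e^{-k}$ for all unit vectors $x$.

Following [3], a random $k\times d$ matrix $A$ has the *Johnson–Lindenstrauss property* (JLP) for the index $p$ if
$$\Pr\big[\,|\|Ax\|_p-1|>\varepsilon\,\big]\le Ce^{-ck\varepsilon^2}$$
for all unit vectors $x$ and all $0\le\varepsilon<1/2$, with absolute constants $C,c>0$.

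**Definition 2.1** A random orthogonal matrix $\Psi$ is *$(\eta,k)$-uniform* if, for every unit vector $x$, there is a coupling of $\Psi$ and $\theta$ with $\Pr[\|\Psi x-\theta\|_2>\eta]\le e^{-k}$.

We call $\Psi$ *explicit* if it is a product of independent factors of three kinds: matrices computed deterministically in polynomial time, diagonal matrices of random signs, and block diagonal matrices with independent Haar orthogonal blocks of constant size.

**Definition 2.2** An *$s$-filter* is a diagonal matrix with at most $s$ nonzero entries, each of modulus at most 1.

### 2.1 Statement of the Theorems

**Theorem 2.1** *For fixed $r\ge1$ and all $1\le k\le\sqrt d$,*
$$Q_r(k)=\Theta\Big(d^{-1/4}+\big(k^{2r-1}/d^{\,r}\big)^{1/4}\Big).$$
*For arbitrary $r\ge1$ and $k\le d$, if $\Phi^{(r)}$ is $(1/2,k)$-uniform then $r=\Omega(k/\sqrt d)$.*

Thus for $k=d^{1/2-\delta}$ with fixed $0<\delta<1/2$, the least number of rounds giving $Q_r(k)=O(d^{-1/4})$ is $\lceil 1/(4\delta)+1/2\rceil$. The next theorem is our main result.

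**Theorem 2.2** *For all fixed $0<\delta<1$ and $\alpha>0$, there is an explicit $(d^{-\alpha},d^{1-\delta})$-uniform random orthogonal matrix $\Psi$ that can be applied in time $O(d\log d)$.*

**Corollary 2.1** *Let $\Psi$ be as in Theorem 2.2 with $\alpha=1$. For every 1-Lipschitz function $f$, every unit vector $x$ and every $0\le t\le d^{-\delta/2}$,*
$$\Pr\big[\,|f(\Psi x)-Ef(\theta)|>t\,\big]\le Ce^{-cdt^2}.$$
*For $k\le d^{1-\delta}$ and $1\le p\le2$, the first $k$ rows of $\Psi$, suitably scaled, have JLP for the index $p$.*

The deterministic part of $\Psi$ is built as follows. Let $q$ be an odd prime, $e_q(t)=e^{2\pi it/q}$, and $\gamma(a)=(a,a^2,\dots,a^m)\in\mathbb F_q^m$. Define a matrix indexed by $\mathbb F_q^2$:
$$K\big((a',b'),(a,b)\big)=q^{-1}e_q\big(ab'+a'b+b^2b'^2\big).$$
It consists of a Fourier transform $a\to b'$, multiplication by a phase, and a Fourier transform $b\to a'$. Hence it is unitary.

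Put $N=q^{m+2}$ and index $\mathbf C^N$ by triples $(z,a,b)\in\mathbb F_q^m\times\mathbb F_q^2$. Let $U$ first apply $K$ to $(a,b)$ for each $z$, and then permute the coordinates by
$$(z,a,b)\mapsto\big(z+\gamma(a)+\gamma(b),\,a,\,b\big).$$
Then $U$ is unitary and can be applied in time $O(N\log q)$.

**Theorem 2.3** *For every fixed $m\ge2$ there is a $T$ such that, for all large primes $q$ and all $(N/q^3)$-filters $\Delta_0,\dots,\Delta_T$,*
$$\|\Delta_TU\Delta_{T-1}U\cdots U\Delta_0\|\le 1/N.$$

The sparsity here is $N^{1-3/(m+2)}$. With $H$ in place of $U$, the statement already fails at sparsity $2\sqrt d$, for every $T$.

## 3 Tools from Measure Concentration

The following results can be found in [18].

**Theorem 3.1** (Talagrand) *Let $f$ be convex and $L$-Lipschitz on a Euclidean space, let $\xi$ be a vector of independent uniform signs, and let $\mu$ be a median of $f(\xi)$. Then $\Pr[|f(\xi)-\mu|>t]\le4e^{-t^2/(16L^2)}$.*

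**Theorem 3.2** (Lévy) *If $f$ is 1-Lipschitz and $\mu$ is the mean or a median of $f(\theta)$, then $\Pr[|f(\theta)-\mu|>t]\le Ce^{-cdt^2}$.*

**Theorem 3.3** (McDiarmid) *Let $Z$ be a function of $n$ independent variables. If changing any one of them changes $Z$ by at most $L$, then $\Pr[Z>EZ+L\sqrt{nk}\,]\le e^{-k}$.*

We also use the Hausdorff–Young inequality $\|Hv\|_4\le d^{-1/4}\|v\|_{4/3}$.

## 4 Tools from Codes, Graphs and Incidence Geometry

The vectors $\gamma(a)$, $a\ne0$, are the columns of a parity check matrix of a $q$-ary BCH code. Weil's bound [19, Theorem 5.38] controls the character sums of the dual codewords.

**Theorem 4.1** (Weil) *If $q>m$ and $0\ne\lambda\in\mathbb F_q^m$, then $|\sum_a e_q(\lambda\cdot\gamma(a))|\le(m-1)\sqrt q$.*

**Theorem 4.2** (Alon [20]) *For all large $n$ one can construct in polynomial time a 16-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most 8.*

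**Theorem 4.3** (Stevens–de Zeeuw [21]) *For prime $q$ and $n\le q^{4/3}$, any $n$ points and $n$ lines in $\mathbb F_q^2$ have $O(n^{22/15})$ incidences.*

**Lemma 4.1** *Suppose a bipartite multigraph has at most $N$ edges and its biadjacency matrix has norm at most $\Lambda$. Then its edges split into $O(\log^2N)$ classes, in each of which the maximum left degree times the maximum right degree is at most $8\Lambda^2$.*

*Proof* Test the matrix on the left and right vectors of square roots of degrees. This shows that $\sqrt{\deg u\deg v}$ has average at most $\Lambda$ over the edges $uv$. So at least half of the edges satisfy $\deg u\deg v\le4\Lambda^2$.

Group these edges according to the $i$ with $2^i\le\deg u<2^{i+1}$. In group $i$, left degrees are below $2^{i+1}$ and right degrees are at most $4\Lambda^2/2^i$. Delete these edges, which does not increase the norm, and repeat. □

For a subset $X$ of an abelian group, let $\mathcal E(X)$ count the solutions of $x_1+x_2+x_3=x_4+x_5+x_6$ in $X$.

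**Lemma 4.2** *Let $B\subseteq\mathbb F_q$, $n=|B|$ and $\Gamma_B=\{(b,b^2):b\in B\}$. Then $\mathcal E(\Gamma_B)\le2n^4$. If $n\le q^{3/5}$, then $\mathcal E(\Gamma_B)=O(n^{4-1/40})$.*

*Proof* A point has at most two representations as a sum of two elements of $\Gamma_B$. Let $r(w)$ count the representations of $w$ as a sum of three. Then $r\le2n$ and $\sum r=n^3$, so $\mathcal E(\Gamma_B)=\sum r^2\le2n^4$.

Let $X=\{w:r(w)\ge n^{39/40}\}$, so that $|X|\le n^{81/40}$. The sum $\sum_Xr$ is at most twice the number of pairs $w\in X$, $u\in\Gamma_B+\Gamma_B$ with $w_2-u_2=(w_1-u_1)^2$. This equation places the point $(w_1,w_2-w_1^2)$ on the line with slope $-2u_1$ and intercept $u_1^2+u_2$. Both assignments are injective, so Theorem 4.3 gives $\sum_Xr=O(n^{2.97})$. Hence $\sum r^2\le n^{4-1/40}+O(n^{3.97})$. □

## 5 Counting the Rounds of $HD$

We prove Theorem 2.1.

*Upper bound.* Let $\|v\|_2\le1$. As a function of the signs, $\|HDv\|_4$ is convex. By Hausdorff–Young and Hölder, its Lipschitz constant is at most $d^{-1/4}\|v\|_4$. Also $E\|HDv\|_4^4\le3/d$. Theorem 3.1 now gives the estimate used in [3]: with probability at least $1-e^{-k}/r$,
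$$\|HDv\|_4=O\big(d^{-1/4}+(k^2/d)^{1/4}\|v\|_4\big).\tag{5.1}$$

In the first round, separate the entries of $x$ of modulus greater than $k^{-1/2}$. They have $\ell_{4/3}$ norm at most $k^{1/4}$, and the other entries have $\ell_4$ norm at most $k^{-1/4}$. Apply Hausdorff–Young to the first part and (5.1) to the second. This gives $\|HD_1x\|_4=O((k/d)^{1/4})$. Applying (5.1) in each remaining round proves the upper bound.

*Lower bound.* Every unit vector has $\ell_4$ norm at least $d^{-1/4}$. We may therefore assume $k\ge4r$, and also $k\ge d^{1/3}$ if $r\ge2$. Let $s$ be the largest power of 2 not exceeding $k/(4r)$, and let $V\subseteq\mathbb F_2^{\log_2 d}$ be a subspace of size $s$. The matrix $H$ exchanges the normalized indicators $u_V$ and $u_{V^\perp}$. These are the standard hard inputs; see for example [6].

Take $x=u_V$ and bias the signs, keeping them independent. In odd rounds, set the signs on $V$ to $+1$. In even rounds, give the signs on $V^\perp$ mean $\beta=s/\sqrt d$. Leave all other signs uniform. A sign of mean $\beta$ contributes a factor $1+\beta^2$ to the second moment of the density $f$ of the new law. Hence $Ef^2\le e^{rs}$.

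Let $u=u_V$ if $r$ is even and $u=u_{V^\perp}$ if $r$ is odd. Put $Z=\langle\Phi^{(r)}x,u\rangle$. By independence, $E[fZ]=\mu:=\beta^{\lfloor r/2\rfloor}$. Since $Z\le1$, Cauchy–Schwarz gives $\mu\le\mu/2+(e^{rs}\Pr[Z>\mu/2])^{1/2}$. Thus
$$\Pr[Z>\mu/2]\ge\tfrac14\mu^2e^{-k/4}>e^{-k}.$$
On this event, Hölder's inequality gives
$$\|\Phi^{(r)}x\|_4\ge Z/\|u\|_{4/3}>\tfrac12\big(s^{2r-1}/d^{\,r}\big)^{1/4}.$$

*Arbitrary $r$.* Choose $V$ with $|V|,|V^\perp|\le2\sqrt d$. With probability at least $2^{-2r\sqrt d}$, every sign that the vector meets is $+1$, and then $\Phi^{(r)}u_V=u$. On the other hand, $\Pr[\|\theta-u\|_2\le1/2]\le e^{-cd}$. So $(1/2,k)$-uniformity forces $2^{-2r\sqrt d}\le e^{-k}+e^{-cd}$, which gives $r=\Omega(k/\sqrt d)$. □

The other lower bounds in Table 1 are similar. Kac's walk never touches the first coordinate with probability $(1-2/d)^T$. If $|V|=s=\Theta(\sqrt k)$ and $s\ge2$, then $k$ independent random rows of $HD$ annihilate $u_V$ with probability at least $2^{-s}(1-1/s)^k$.

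## 6 Spreading Sparse Vectors Without Randomness

We view $U$ as a walk with a copy of $K$ at each vertex $z$. Weil's bound will force a vector that stays sparse to use about $q$ of the $q^2$ coordinates at a vertex. It will also restrict the shape of these sets. We first show that $K$ contracts strongly on sets of that size and shape.

### 6.1 Bounding the Submatrices of $K$

The *fibers* of $S\subseteq\mathbb F_q^2$ are its nonempty intersections with the lines $b=\text{const}$. Let $w(S)$ be the size of the largest fiber.

**Lemma 6.1** *There is an absolute constant $0<\kappa<1$ such that the following holds for large primes $q$. If $|S|,|S'|\le q^{1+\kappa}$ and $w(S)w(S')\le q^{1+\kappa}$, then the submatrix of $K$ with columns $S$ and rows $S'$ has norm at most $q^{-\kappa}$.*

*Proof* Suppose that unit vectors $f,g$ supported on $S,S'$ satisfy $|\langle Kf,g\rangle|>q^{-\kappa}$. Discarding entries of modulus below $q^{-2}$ changes this by at most $2/q$. Split each support dyadically by the modulus of the entries, and then dyadically by fiber size. This produces $O(\log^4q)$ pairs of pieces, and every pair satisfies the hypotheses. Passing to one pair, we may assume that $\|f\|_2,\|g\|_2\le1$ and
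$$\rho:=|\langle Kf,g\rangle|\ge q^{-2\kappa},\qquad |f|\le2|S|^{-1/2},\qquad|g|\le2|S'|^{-1/2}.$$
We may also assume that the fibers of $S$ have sizes in $[u,2u)$, and those of $S'$ in $[u',2u')$. Let $B,B'$ be the sets of second coordinates of $S,S'$. Below, $\lesssim$ and $\approx$ hide factors $q^{O(\kappa)}$, with absolute constants in the exponent.

The entries of $K$ have modulus $1/q$, so $\rho^2\le|S||S'|/q^2$. Hence $|S|\approx|S'|\approx q$.

The first Fourier transform in $K$ takes each fiber of $S$ to the variable $b'$, and only the values $b'\in B'$ matter. Thus $\rho^2\le2u|B'|/q\lesssim u/u'$. Since $K$ is symmetric, also $\rho^2\lesssim u'/u$. So $u\approx u'$. As $uu'\le q^{1+\kappa}$, we conclude that $|B|,|B'|\gtrsim\sqrt q$.

Lift the two sets to $\mathbb F_q^3$:
$$X=\{(a,b,b^2):(a,b)\in S\},\qquad X'=\{(b',a',b'^2):(a',b')\in S'\}.$$
The phase in $K$ is the inner product of the lifted points. Choosing the six values of $b$ and then five values of $a$ shows that $\mathcal E(X)\le(2u)^5\mathcal E(\Gamma_B)$. Both cases of Lemma 4.2 now give
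$$\frac{\mathcal E(X)}{|X|^6}\le\frac{32\,\mathcal E(\Gamma_B)}{|S|\,|B|^5}\lesssim q^{-3/2-1/80}.\tag{6.1}$$
The same bound holds for $X'$.

Consider any sum $\Sigma=\sum_{x\in X,\,x'\in X'}F(x)G(x')e_q(x\cdot x')$ with $|F|,|G|\le1$. Let $r(v)$ count the representations of $v$ as a sum of three elements of $X$. Apply Hölder's inequality in $x'$ and expand the cube. For suitable phases $\omega(x')$, this gives
$$|\Sigma|^3\le|X'|^2\sum_vr(v)|h(v)|,\qquad h(v)=\sum_{x'\in X'}\omega(x')e_q(v\cdot x').$$
By Hölder again, and orthogonality of characters,
$$\sum r|h|\le\Big(\sum r\Big)^{2/3}\Big(\sum r^2\Big)^{1/6}\Big(\sum|h|^6\Big)^{1/6}\le|X|^2\big(q^3\mathcal E(X)\mathcal E(X')\big)^{1/6}.$$
Apply this to the rescaled $f$ and $\bar g$, and use (6.1):
$$\rho\le\frac{4\sqrt{|S||S'|}}q\left(q^3\,\frac{\mathcal E(X)}{|X|^6}\,\frac{\mathcal E(X')}{|X'|^6}\right)^{1/18}\lesssim q^{-1/720}.$$
For small enough $\kappa$, this contradicts $\rho\ge q^{-2\kappa}$. □

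### 6.2 Controlling the Supports Using BCH Coset Graphs

We prove Theorem 2.3. Put $\ell=\lceil2(m+4)/\kappa\rceil$ and $\epsilon=\kappa/(16\ell)$. We first bound
$$W=\Delta_{3\ell}U\cdots U\Delta_0.$$
Let $S_t$ be the support of $\Delta_t$, so that $|S_t|\le q^{m-1}$.

Regard the coordinate $(z,a,b)$ as an edge with *head* $z$, *tail* $z-\gamma(a)-\gamma(b)$ and *label* $(a,b)$. Each $S_t$ defines two bipartite multigraphs.

- The first joins tails to heads. By Theorem 4.1, the biadjacency matrix of all edges is $q^{2-m}$ times the all-ones matrix, plus a matrix of norm at most $m^2q$. The set $S_t$ meets at most $q^{m-1}$ vertices on each side, so its graph has norm at most $(m^2+1)q$.
- The second joins (tail, $b$) to (head, $b$). It is a disjoint union over $b$, and the same argument bounds its norm by $m\sqrt q+1$.

Apply Lemma 4.1 to both graphs and intersect the two partitions. This writes each $\Delta_t$ as a sum of $O(\log^4N)$ filters. Expand $W$ accordingly. We claim that each term has norm at most $q^{-\epsilon}$.

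Fix a nonzero term, and keep the names $W,\Delta_t,S_t$ for it. Let $q^{1+\tau_t}$ be the largest number of edges of $S_t$ with a common tail. Let $q^{\sigma_t}$ be the largest number with a common tail and a common $b$, so that $0\le\sigma_t\le1$. For large $q$, Lemma 4.1 shows that:

- at most $q^{1-\tau_t+\epsilon}$ edges of $S_t$ have a common head;
- at most $q^{1-\sigma_t+\epsilon}$ have a common head and a common $b$.

Let $W_t$ be the submatrix of $U$ with columns $S_{t-1}$ and rows $S_t$. It is a direct sum, over $z$, of submatrices of $K$. The columns of the block at $z$ are the labels of the edges of $S_{t-1}$ with head $z$. Its rows are the labels of the edges of $S_t$ with tail $z$. The matrix $W$ is a product of the $W_t$ and diagonal contractions.

Suppose that $\|W\|>q^{-\epsilon}$. Then every product of consecutive factors also has norm greater than $q^{-\epsilon}$. We reach a contradiction in three steps.

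*Step 1: $\tau_t$ is almost increasing.* The Frobenius norms of the blocks give $\|W_t\|^2\le q^{\tau_t-\tau_{t-1}+\epsilon}$. Hence
$$\tau_t\ge\tau_{t-1}-3\epsilon.\tag{6.2}$$

*Step 2: $|\tau_t|\le\kappa/2$ for $\ell\le t\le2\ell$.* The absolute row sums of $W_t$ are at most $q^{-\tau_{t-1}+\epsilon}$, and its absolute column sums are at most $q^{\tau_t}$.

If $\tau_t>\kappa/2$, then by (6.2) each of $W_{t+1},\dots,W_{t+\ell}$ has row sums at most $q^{-\kappa/4}$. Their product, including the intervening filters, has norm at most $\sqrt N\,q^{-\kappa\ell/4}\le1/q$. This is impossible.

If $\tau_t<-\kappa/2$, then each of $W_{t-\ell+1},\dots,W_t$ has column sums at most $q^{-\kappa/4}$. This is impossible for the same reason.

*Step 3: $\sigma_t$ increases too fast.* For $\ell<t\le2\ell$, each block of $W_t$ has at most $q^{1+\kappa}$ rows and columns, by Step 2. Since $\|W_t\|>q^{-\kappa}$, Lemma 6.1 forces
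$$(1-\sigma_{t-1}+\epsilon)+\sigma_t>1+\kappa.$$
So $\sigma_t>\sigma_{t-1}+\kappa/2$. Summing gives $\sigma_{2\ell}>\kappa\ell/2>1$, a contradiction.

This proves the claim. The original product therefore has norm at most $O(\log^4N)^{3\ell+1}q^{-\epsilon}\le q^{-\epsilon/2}$. A product of length $T=3\ell\lceil2(m+2)/\epsilon\rceil$ factors into $T/(3\ell)$ products of this form, so its norm is at most $1/N$. □

## 7 Flattening with Failure Probability $O(e^{-k})$

**Lemma 7.1** *Fix $0<\zeta<1$ and put $R=d^{\zeta}$. There is an explicit random orthogonal matrix $\Omega$, applicable in time $O(d\log d)$, with the following property. For every unit vector $v$ and every $k\ge1$, with probability $1-O(e^{-k})$ we can write*
$$\Omega v=v'+v'',\qquad\|v'\|_\infty\le R/\sqrt d,\qquad\|v''\|_2\le R\sqrt{k/d}.$$

*Proof* Identify $\mathbf R^d$ with $\mathbf C^{d/2}$. Fix $m$ with $3/(m+2)\le\zeta/2$. By the prime number theorem, there is a prime $q$ with $d/4\le N=q^{m+2}\le d/2$. Then $s:=N/q^3\ge d/R$.

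Take $T$ from Theorem 2.3 and put $L=2T$. Let $U_1,\dots,U_T$ act as $U$ on the first $N$ coordinates and fix the others. Let $U_{T+1},\dots,U_L$ act in the same way on the last $N$ coordinates. For all $s$-filters,
$$\|\Delta_LU_L\cdots U_1\Delta_0\|\le2/N.\tag{7.1}$$
Indeed, the first half of the product has norm at most $1/N$ on the first $N$ coordinates and is diagonal on the others. Those others lie among the last $N$ coordinates, where the second half has norm at most $1/N$.

Let $\Omega=D_LU_L\cdots D_1U_1D_0$, where each $D_t$ has an independent sign for each complex coordinate. Start with $v_0=v$. Write $v_t=g_t+h_t$, where $h_t$ keeps the entries of modulus greater than $s^{-1/2}$, and set $v_{t+1}=U_{t+1}D_th_t$. Then
$$\Omega v=D_Lh_L+\sum_{t=0}^LV_tD_tg_t,\qquad V_t=D_LU_L\cdots D_{t+1}U_{t+1}.$$
Each $h_t$ has at most $s$ nonzero entries. So (7.1) gives $\|h_L\|_2\le2/N$ for *every* choice of signs.

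Neither $V_t$ nor $g_t$ depends on $D_t$. Condition on all the other sign matrices. Then $V_tD_tg_t$ is a linear, $s^{-1/2}$-Lipschitz function of the signs in $D_t$. By Hoeffding's inequality, with probability at least $3/4$ all its real coordinates have modulus at most $\sqrt{2\ln(8d)/s}$. Its distance from this cube is therefore a convex function with median 0. By Theorem 3.1, the distance is at most $4\sqrt{k/s}$ with probability at least $1-4e^{-k}$.

Sum over the $L+1$ values of $t$. For large $d$, the constants and the logarithm are absorbed by the spare factor $\sqrt R$. □

## 8 Reducing the Distance to the Uniform Distribution

From now on, $k=d^{1-\delta}$ and $R=d^{\delta/600}$. We follow the input together with a uniformly random vector. We alternately flatten their difference and shrink it by small random rotations.

### 8.1 Mixing Squared Coordinates

Take the bipartite double cover of the graph of Theorem 4.2 with $n=d/16$. Identify its $d$ edges with the coordinates. A *layer* applies an independent Haar orthogonal matrix to the 16 coordinates at each vertex of one side. Let $G$ be the product of $j=\lceil(\delta/10)\log_2d\rceil$ layers on alternating sides. It can be applied in time $O(d\log d)$.

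Given $x$ and $y$, couple two copies of $G$ as follows. At a block $I$, rotate the current vectors $x_I$ and $y_I$ separately onto the first positive axis, and then apply the same fresh Haar matrix to both. Given the past, each of the two composite matrices is Haar distributed. The new blocks are $\|x_I\|_2\,\omega$ and $\|y_I\|_2\,\omega$, for a common uniform unit vector $\omega\in\mathbf R^I$.

Thus $x^2$ and $y^2$ both evolve by the linear map that replaces $w_i$ by $\omega_i^2\sum_{l\in I}w_l$ for $i\in I$. Let $M$ be the product of these maps over all layers. It is nonnegative, has column sums 1, and is independent of $x$ and $y$. The final vectors have the same signs, so their distance is $\|\sqrt{Mx^2}-\sqrt{My^2}\|_2$. The triangle inequality, applied in each row of $M$, gives
$$\big\|\sqrt{Mu^2}-\sqrt{Mv^2}\big\|_2\le\|u-v\|_2\quad\text{for all }u,v.\tag{8.1}$$

**Lemma 8.1** *For each fixed $w\in\mathbf R^d$, with probability at least $1-e^{-k}$,*
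$$\|Mw\|_1\le\Big|\sum_iw_i\Big|+dR^{-24}\|w\|_\infty.$$

*Proof* Assume $\|w\|_\infty=1$. The constant part of $w$ contributes $|\sum w_i|$. The remainder $w^0$ has sum zero and entries of modulus at most 2.

Let $Y_t$ be the vector of its block sums on entering layer $t$. Then $Y_t$ has sum zero, and $\|Y_1\|_2^2\le64d$. Each $\omega_i^2$ has mean $1/16$ and variance at most $1/128$. These variables are independent across blocks and negatively correlated within a block. By Theorem 4.2, the conditional mean of $Y_{t+1}$ has norm at most $\|Y_t\|_2/2$. Hence
$$E\big[\|Y_{t+1}\|_2^2\mid Y_t\big]\le\big(\tfrac14+\tfrac{16}{128}\big)\|Y_t\|_2^2\le\tfrac12\|Y_t\|_2^2.$$
It follows that $E\|Mw^0\|_1=E\|Y_j\|_1\le3d\,2^{-j/2}\le3d^{1-\delta/20}$.

All block sums have modulus at most $2\cdot16^j$, and every layer is an $\ell_1$ contraction. Changing one $\omega$ therefore changes $\|Mw^0\|_1$ by at most $4\cdot16^j$. The deviation in Theorem 3.3 is at most
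$$4\cdot16^j\sqrt{jdk}=O\big(d^{1-\delta/10}\sqrt{\log d}\big).$$
The mean and the deviation add up to at most $d^{1-\delta/25}=dR^{-24}$. □

### 8.2 Proof of Theorem 2.2

A *round* applies $\Omega$ from Lemma 7.1, with $\zeta=\delta/600$, and then $G$. Let $\Psi$ be the product of $\lceil1200(\alpha+1)/\delta\rceil$ independent rounds. It is explicit and takes time $O(d\log d)$.

Start with the input $x$ and a uniform unit vector $y$. In each round, apply the same $\Omega$ to both vectors and couple the copies of $G$ as above. The matrices applied to $x$ have the law required for $\Psi$, and $y$ remains uniform. We show that, with probability $1-O(e^{-k})$, a round divides their distance $\rho\le2$ by at least $\sqrt R$.

Let $x,y$ now denote the vectors just after $\Omega$. Each of the following holds with probability $1-O(e^{-k})$.

1. We have $x-y=v'+v''$ with $\|v'\|_\infty\le\rho R/\sqrt d$ and $\|v''\|_2\le\rho/R$. This is Lemma 7.1.
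2. The set $J=\{i:|y_i|<R^{-4}/\sqrt d\}$ has size at most $4dR^{-4}$. To see this, write $y=g/\|g\|_2$ with $g$ standard Gaussian. Then $\|g\|_2\le2\sqrt d$ except with probability $e^{-cd}$. Apply Chernoff's bound to the independent events $|g_i|<2R^{-4}$.
3. The coordinates with $y_i^2>R/d$ have squares summing to at most $R^{-23}$. Indeed, the distance from $y$ to the cube $\{v:\|v\|_\infty\le\frac12\sqrt{R/d}\}$ has median 0. By Theorem 3.2 it is $O(\sqrt{k/d})$, and the sum in question is at most four times its square.

Assume all three. Let $\tilde v$ equal $v'$ outside $J$ and zero on $J$. Put $\tilde x=y+\tilde v$ and $\nu=\|\tilde x\|_2$. Then
$$|\nu-1|\le\|x-\tilde x\|_2\le3\rho/R,\qquad|\tilde v_i|\le\rho R^5|y_i|.\tag{8.2}$$
The vector $w=\tilde x^2-\nu^2y^2$ has sum zero. By (8.2) and $\rho\le2$,
$$|w_i|\le3\rho R^{10}y_i^2\quad\text{for all }i.\tag{8.3}$$

Write $w=w'+w''$, where $w''$ is the restriction of $w$ to the coordinates in item 3. Then
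$$\|w'\|_\infty\le3\rho R^{11}/d,\qquad\Big|\sum_i w'_i\Big|\le\|w''\|_1\le3\rho R^{-13}.$$
Apply Lemma 8.1 to $w'$. With probability at least $1-e^{-k}$, we get $\|Mw\|_1\le9\rho R^{-13}$.

Since $M$ is nonnegative, (8.3) implies $|(Mw)_i|\le3\rho R^{10}(My^2)_i$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, we obtain
$$\big\|\sqrt{M\tilde x^2}-\nu\sqrt{My^2}\big\|_2^2\le\nu^{-2}\cdot3\rho R^{10}\|Mw\|_1\le\rho^2/R^2.$$
By (8.1) and (8.2), the distance after $G$ is at most
$$\|x-\tilde x\|_2+\rho/R+|\nu-1|\le7\rho/R\le\rho/\sqrt R.$$

A union bound over the rounds shows that the final distance is at most $2d^{-\alpha-1}\le d^{-\alpha}$, with probability $1-O(e^{-k})$. Running the construction with $\delta/2$ in place of $\delta$ removes the implied constant. □

### 8.3 Reducing to Euclidean and Manhattan Space

We prove Corollary 2.1. The first statement is trivial for $t\le d^{-1/2}$ if $C$ is large. Otherwise $1/d\le t/2$, so Theorems 2.2 and 3.2 bound the probability by
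$$Ce^{-cdt^2/4}+\exp(-d^{1-\delta}).$$
Since $dt^2\le d^{1-\delta}$, this has the required form.

For the second statement, let $P$ keep the first $k$ coordinates and put $f(v)=k^{1/2-1/p}\|Pv\|_p$. This seminorm lies between $k^{-1/2}\|Pv\|_1$ and $\|Pv\|_2$. It is therefore 1-Lipschitz, and $\mu=Ef(\theta)$ satisfies $c\sqrt{k/d}\le\mu\le\sqrt{k/d}$. Taking $t=\varepsilon\mu$ shows that $\mu^{-1}k^{1/2-1/p}P\Psi$ has JLP. □

## 9 Future Work

- *Failure probability $e^{-\Omega(d)}$.* Our constants grow as $\delta\to0$. We do not know whether an explicit $O(d\log d)$-time rotation can satisfy Corollary 2.1 for all $t$.
- *Practical constants.* The number of steps in Theorem 2.3 is driven by the small constant $\kappa$ in Lemma 6.1. It would be interesting to determine the true number of steps for the matrix $U$, or to find a gate over $\mathbb F_2$ that uses only Walsh–Hadamard transforms.
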